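# The dual step of the stochastic nested primal-dual method: bounded multipliers and sharp accuracy bounds under MFCQ

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stochastic nested primal-dual (STEP) method of Jin and Wang keeps its multipliers bounded by taking summable dual steps. We analyze its primal-dual iteration for every dual step $\rho\in(0,\beta]$, where $\beta\ge1$ is the penalty parameter. We assume Lipschitz-smooth inequality constraints that satisfy a uniform Mangasarian–Fromovitz condition (MFCQ) near the feasible set, and a nearly feasible initial point. With primal step $\alpha$ and $\tau=\rho/\alpha$, we require $\alpha\beta$ to be small and $\beta+\sqrt\tau$ to be large. First, the multipliers stay bounded without any safeguard, for arbitrary bounded gradient estimates. Second, with exact gradients, the root-mean-square KKT residual over $K\ge1/\alpha$ iterations has worst-case order exactly
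$$\frac1{\sqrt{\alpha K}}+\frac{1+\sqrt\tau}{\beta+\tau},$$
the worst case being over problems and initial primal-dual pairs. Intermediate dual steps are therefore the worst ones. When $\alpha\asymp1/\beta$, the iteration complexity is $\Theta(\epsilon^{-3})$ both for negligible dual steps and for the classical step $\rho=\beta$, and it is $\Theta(\epsilon^{-4})$ for $\rho=1$. Third, with an averaged and truncated gradient estimator and oracles of bounded variance, the classical update with any fixed penalty $\beta\ge1$ has sample complexity $\mathcal O(\epsilon^{-4})$.

**Keywords:** Composition, nonconvex constraints, augmented Lagrangian function, dual step size, bounded multipliers, iteration complexity, sample complexity

**Mathematics Subject Classification 2020:** 65K05, 90C15, 90C30, 90C60

## 1 Introduction

We study the problem
$$\min_{x\in X}\ \Phi(x):=\Gamma(x)+\Lambda(x)\qquad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m,\tag{1.1}$$
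where $\Gamma=f\circ h$ is the composition of $f=\mathbb E_\xi[F(\cdot;\xi)]$ and $h=\mathbb E_\phi[H(\cdot;\phi)]$. The set $X\subseteq\mathbb R^n$ is closed and convex, and $\Lambda:\mathbb R^n\to\mathbb R$ is convex. The functions $f$, $h$ and $g_i$ are smooth and may be nonconvex. The constraints are evaluated exactly, while $f$ and $h$ are accessed through samples.

Jin and Wang [8] proposed the STEP method for (1.1). It tracks $h$ by a moving average as in [16], takes one linearized step on the augmented Lagrangian (AL), and then takes a dual step of size $\rho\le\beta$. Under a nonsingularity condition along the iterates, it needs $\mathcal O(\epsilon^{-6})$ samples, or $\mathcal O(\epsilon^{-5})$ from a feasible point. The proof takes $\rho=\mathcal O(1/K)$ over $K$ iterations. This bounds the multipliers, but it also means that the analysis draws no benefit from them. Small dual steps and large penalties are common for nonconvex constraints [1, 15]. It is natural to ask whether the damping is needed and what the dual step contributes.

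Full multiplier updates have been analyzed under additional structure. Bolte, Sabach and Teboulle [3] assume a uniformly surjective constraint Jacobian near the feasible set. Kong, Melo and Monteiro [9] treat convex constraints with a Slater point by a double-loop method. For linear constraints, Zhang and Luo [20] observed oscillations of the linearized iteration and removed them with an averaged proximal center; see [7] for a stochastic version. More recently, Liu, Deng, Wang and Wen [12] studied a fixed-penalty method with classical updates inside a regularity region, using mean-squared smoothness in the stochastic case. Li, Deng, Hu and Cui [10] keep the penalty constant by means of a dual acceleration. With a growing penalty and no multipliers, Lu, Mei and Xiao [13] obtain $\tilde{\mathcal O}(\epsilon^{-4})$ samples for single-level objectives under an error bound. Two-timescale descent-ascent [11] requires a bounded dual domain.

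### 1.1 Contributions

We assume MFCQ near the feasible set (Assumption 3.2) and a nearly feasible initial point. Active gradients may be linearly dependent and multipliers need not be unique. Near the feasible set this is stronger than the condition of [8], and it excludes equality constraints. No qualification is imposed elsewhere. For $\beta\ge1$, $\alpha\beta$ small and $\beta+\sqrt\tau$ large, we prove three results.

1. **Damping is not needed for boundedness** (Theorem 3.1). For every $\rho\in(0,\beta]$ and all bounded gradient estimates, the multipliers stay bounded. Every iterate violates the constraints by $\mathcal O(1/(\beta+\sqrt\tau))$.

2. **The effect of the dual step is determined up to constants** (Theorems 3.2 and 4.2). With exact gradients, the worst-case KKT residual $\mathcal K$ has a floor of order $(1+\sqrt\tau)/(\beta+\tau)$. A second measure $\mathcal S$, which asks for exact feasibility and complementarity at a nearby point, has a floor of order $(\beta+\tau)^{-1/2}$. The threshold is $\rho\asymp\alpha\beta$. Below it the dual step improves neither floor, and at it the first floor is largest.

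3. **Any fixed penalty suffices** (Corollary 3.4). With gradient averaging and truncation, the choice $\beta=\rho=1$ and unit batches gives $\mathcal O(\epsilon^{-4})$ samples for both measures. The order agrees with the lower bound for unconstrained smooth stochastic optimization [2]. To our knowledge, it was not known for a single-loop method with a fixed penalty and the classical update under MFCQ alone.

| Dual step | Iterations for $\mathcal K\le\epsilon$ | Iterations for $\mathcal S\le\epsilon$ |
|---|---|---|
| $\rho=\beta^r$, $r\le-1$ (the regime of [8]) | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-4})$ |
| $\rho=1$ | $\Theta(\epsilon^{-4})$ | $\Theta(\epsilon^{-4})$ |
| $\rho=\beta$ (classical) | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3})$ |

Table 1: Worst-case complexity over problems and initial primal-dual pairs, with exact gradients, $\alpha\asymp1/\beta$ and the best $\beta$ (Corollary 4.3).

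The proofs use several known ideas. Bounding multipliers through a strictly feasible comparison point is familiar for convex constraints [9, 18], as is the one-step inequality of Lemma 3.2 [17]. Stationarity is certified at a proximal point, as in [4, 5]. Exponentially weighted averages of the iterates appear in [19, 20]; here they occur only in the analysis.

### 1.2 Notations and organization

Norms are Euclidean for vectors and spectral for matrices. Maxima, positive parts $[\cdot]_+$, products $\odot$ and vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector. We write $J_g$ for the Jacobian of $g$, $\mathcal N_X$ for the normal cone, $\mathbf d$ for distance, and $\mathcal X=\{x\in X:g(x)\le0\}$. We set
$$\operatorname{prox}(p)=\operatorname*{argmin}_{x\in X}\{\Lambda(x)+\tfrac12\|x-p\|^2\}.$$
The letter $C$ denotes positive constants that depend only on the numbers $L$ and $\nu$ of Section 3.1. The symbol $\asymp$ means equality up to such constants.

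Section 2 states the method. Section 3 proves the upper bounds and Section 4 the matching lower bounds. Section 5 concludes.

## 2 Algorithm description

The AL function of (1.1) is
$$\mathcal L_\beta(x,z)=\Phi(x)+\frac1{2\beta}\left(\|[z+\beta g(x)]_+\|^2-\|z\|^2\right).$$
Write $g^k=g(x^k)$ and $J_k=J_g(x^k)$. Given an estimate $v^k$ of $\nabla\Gamma(x^k)$, the primal-dual iteration of [8] is
$$\begin{aligned}
\lambda^k&=[z^k+\beta g^k]_+,\\
x^{k+1}&=\operatorname*{argmin}_{x\in X}\Big\{\langle v^k+J_k^T\lambda^k,x\rangle+\Lambda(x)+\frac1{2\alpha}\|x-x^k\|^2\Big\},\\
z^{k+1}&=z^k+\rho w^k,\qquad w^k:=\max(-z^k/\beta,\ g^{k+1}).
\end{aligned}\tag{2.1}$$
Equivalently,
$$z^{k+1}=\Big(1-\frac\rho\beta\Big)z^k+\frac\rho\beta\tilde\lambda^k,\qquad\tilde\lambda^k:=[z^k+\beta g^{k+1}]_+=z^k+\beta w^k.\tag{2.2}$$
Thus $z^k\ge0$ whenever $z^0\ge0$, and $\rho=\beta$ is the classical update.

Let $\overline H_k$, $\overline{\nabla H}_k$ and $\overline{\nabla F}_k$ be averages over three independent fresh batches of size $P$. We use
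$$\begin{aligned}
y^{k+1}&=(1-\eta)y^k+\eta\overline H_k(x^k),\\
v^k&=\Pi\left((1-\eta)v^{k-1}+\eta\,\overline{\nabla H}_k(x^k)^T\,\overline{\nabla F}_k(y^{k+1})\right).
\end{aligned}\tag{2.3}$$
Here $\Pi$ projects onto the centered ball of radius $L$, a bound on $\|\nabla\Gamma\|$. The first line is that of [8]. The averaging in the second line is taken from [6] and the truncation from [13]. With noiseless oracles and $\eta=1$, one has $v^k=\nabla\Gamma(x^k)$.

> **Algorithm 2.1** STEP with an arbitrary dual step
>
> **Input:** $x^0\in X$, $z^0\ge0$, $\alpha,\beta>0$, $\rho\in(0,\beta]$, $\eta\in(0,1]$, positive integers $P,K$
>
> **Output:** $x^R$, with $R$ uniform on $\{1,\dots,K\}$
>
> 1. Set $v^{-1}=0$ and $y^0=H(x^0;\phi)$ for one sample $\phi$.
> 2. For $k=0,\dots,K-1$, compute $y^{k+1},v^k$ by (2.3) and then $x^{k+1},z^{k+1}$ by (2.1).

Throughout the paper,
$$\tau=\frac\rho\alpha,\qquad\delta=\frac1{\beta+\tau},\qquad\kappa=\frac{1+\sqrt\tau}{\beta+\tau}.$$
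For $\beta\ge1$ one checks that
$$\kappa^2\le2\delta,\qquad\delta\le2\kappa^2\ \text{ if }\tau\ge\beta,\qquad\frac{1+\tau}{\beta^2}\le4\kappa^2\ \text{ if }\tau\le\beta.\tag{2.4}$$

The continuous-time system explains the role of $\tau$; this paragraph is motivation only. For $X=\mathbb R^n$ and $\Lambda=0$, (2.1) discretizes $\dot x=-\nabla_x\mathcal L_\beta$, $\dot z=\tau\nabla_z\mathcal L_\beta$. Consider a direction in which the active Jacobian has singular value $\sigma$ and the Lagrangian has curvature $-c$. The linearized motion in that direction is
$$\ddot x+(\beta\sigma^2-c)\dot x+\tau\sigma^2x=0.$$
MFCQ gives no lower bound on $\sigma$, so no penalty damps every such oscillation. We will instead bound the amplitude of the oscillations by bounding the multipliers.

**Definition 2.1.** For $x\in X$, let
$$\mathcal K(x)=\inf_{\lambda\ge0}\Big\{\big\|x-\operatorname{prox}\big(x-\nabla\Gamma(x)-J_g(x)^T\lambda\big)\big\|+\|[g(x)]_+\|+\|\lambda\odot g(x)\|\Big\},$$
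$$\mathcal S(x)=\inf_{\substack{\hat x\in\mathcal X,\ \lambda\ge0\\ \lambda\odot g(\hat x)=0}}\Big\{\|x-\hat x\|+\mathbf d\big(\nabla\Gamma(\hat x)+J_g(\hat x)^T\lambda+\partial\Lambda(\hat x)+\mathcal N_X(\hat x),0\big)\Big\}.$$

For $X=\mathbb R^n$ and $\Lambda=0$, the three terms of $\mathcal K$ are the three residuals of [8, Definition 2.2]. In general the first term is the proximal form of the stationarity residual. Since prox is nonexpansive,
$$\|x-\operatorname{prox}(x-d)\|\le\mathbf d(d+\partial\Lambda(x)+\mathcal N_X(x),0).\tag{2.5}$$
The measure $\mathcal S$ is a near-KKT measure of the type used in [4].

## 3 Theoretical analysis

### 3.1 Preliminaries

Fix $L\ge1$ and $\nu\in(0,1]$.

**Assumption 3.1.** *On $X$, the maps $\nabla\Gamma$ and $J_g$ are bounded by $L$ and are $L$-Lipschitz, and all subgradients of $\Lambda$ have norm at most $L$. Moreover, $\Phi(x^0)-\inf_X\Phi\le L$.*

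**Assumption 3.2 (uniform MFCQ).** *For every $x\in X$ with $\|[g(x)]_+\|\le\nu$, there is $\tilde x\in X$ with $\|\tilde x-x\|\le1$ and $g(x)+J_g(x)(\tilde x-x)\le-\nu\mathbf 1$.*

If $X$ is compact and MFCQ relative to $X$ holds at every feasible point, a finite covering gives Assumption 3.2 for some $\nu$.

The parameters and the initial pair are required to satisfy
$$\beta\ge1,\qquad0<\rho\le\beta,\qquad\alpha\beta\le c_0,\qquad\beta+\sqrt\tau\ge B_0,\tag{3.1}$$
$$x^0\in X,\qquad\|[g(x^0)]_+\|\le\delta,\qquad z^0\ge0,\qquad\|z^0\|\le L.\tag{3.2}$$
The constants $c_0\le1$ and $B_0$ depend only on $L$ and $\nu$. We will decrease $c_0$ and increase $B_0$ finitely many times, which does not affect constants obtained earlier. A feasible $x^0$ with $z^0=0$ always satisfies (3.2).

Until Section 3.4, $\{v^k\}$ is an arbitrary sequence with $\|v^k\|\le L$. We write
$$\Delta_k=\|x^{k+1}-x^k\|,\qquad q_k=\frac{\Delta_k}\alpha,\qquad\zeta_k=\frac{\|z^{k+1}\|^2-\|z^k\|^2}{2\rho}.$$
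Optimality in (2.1) gives $\hat v^k\in v^k+\partial\Lambda(x^{k+1})$, of norm at most $2L$, with
$$\Big\langle\hat v^k+J_k^T\lambda^k+\frac{x^{k+1}-x^k}\alpha,\ x^{k+1}-p\Big\rangle\le0\qquad\forall p\in X.\tag{3.3}$$
Taking $p=x^k$ shows that $\Delta_k\le\alpha L(2+\|\lambda^k\|)$.

**Lemma 3.1.** *Under Assumptions 3.1–3.2, let $x\in X$ and $s\ge0$ satisfy $s+\|[g(x)]_+\|\le\nu^2/(2L)$. Then there is $x'\in X$ with $g(x')\le-s\mathbf 1$ and $\|x'-x\|\le2(s+\|[g(x)]_+\|)/\nu$.*

*Proof.* Let $t=2(s+\|[g(x)]_+\|)/\nu\le\nu/L$ and $x'=x+t(\tilde x-x)$. For each $i$,
$$g_i(x')\le(1-t)g_i(x)-t\nu+\frac{Lt^2}2\le\|[g(x)]_+\|-\frac{t\nu}2=-s.\qquad\square$$

**Lemma 3.2.** *Under Assumption 3.1, suppose that $0<\rho\le\beta$ and*
$$\alpha(2L\|\lambda^k\|+8\beta L^2)\le1.\tag{3.4}$$
*Then for all $p\in X$,*
$$\begin{aligned}
&\frac{\|x^{k+1}-p\|^2-\|x^k-p\|^2}{2\alpha}+\zeta_k+\frac\beta4\|w^k\|^2+\frac{\Delta_k^2}{4\alpha}\\
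&\qquad\le\langle v^k,p-x^{k+1}\rangle+\Lambda(p)-\Lambda(x^{k+1})+\langle\lambda^k,g(p)\rangle+\frac L2\|\lambda^k\|\,\|x^k-p\|^2.
\end{aligned}\tag{3.5}$$

*Proof.* Fix a component, omit its index, and let $d=|g^{k+1}-g^k|$. Then $|\lambda^k-\tilde\lambda^k|\le\beta d$. If $w^k\ne g^{k+1}$ and $\lambda^k>0$, then $\tilde\lambda^k=0$ and $g^{k+1}<w^k<g^k$. Hence $\lambda^kg^{k+1}\ge\lambda^kw^k-\beta d^2$ in all cases. By (2.2),
$$\lambda^kw^k\ge z^kw^k+\beta(w^k)^2-\beta d|w^k|\ge z^kw^k+\tfrac34\beta(w^k)^2-\beta d^2.$$
Sum over the components and use $\zeta_k=\langle z^k,w^k\rangle+\frac\rho2\|w^k\|^2$. This gives
$$\langle\lambda^k,g^{k+1}\rangle\ge\zeta_k+\frac\beta4\|w^k\|^2-2\beta L^2\Delta_k^2.$$
Next, (3.3) and convexity of $\Lambda$ give
$$\frac{\|x^{k+1}-p\|^2-\|x^k-p\|^2+\Delta_k^2}{2\alpha}\le\langle v^k+J_k^T\lambda^k,p-x^{k+1}\rangle+\Lambda(p)-\Lambda(x^{k+1}).$$
Smoothness of $g$ gives
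$$\langle J_k^T\lambda^k,p-x^{k+1}\rangle\le\langle\lambda^k,g(p)-g^{k+1}\rangle+\frac L2\|\lambda^k\|\left(\|x^k-p\|^2+\Delta_k^2\right).$$
Combining the last three inequalities with (3.4) proves (3.5). $\square$

### 3.2 Boundedness of the multipliers

**Theorem 3.1 (Boundedness and feasibility).** *There are $c_0,B_0,Z$, depending only on $L$ and $\nu$, with the following property. Under Assumptions 3.1–3.2 and (3.1)–(3.2), for any sequence with $\|v^k\|\le L$, the iterates of (2.1) satisfy*
$$\|z^k\|\le Z,\qquad\|\lambda^k\|\le Z,\qquad\|[g(x^k)]_+\|\le\frac Z{\beta+\sqrt\tau}\qquad\forall k\ge0.$$

*Proof.* **Case 1: $\sqrt\tau\le\nu\beta/16$.** Here $\beta\ge B_0/2$. Let $Z_1=64L/\nu$. We show by induction that $\|z^k\|,\|\lambda^k\|\le Z_1$. This holds for $k=0$ by (3.2). Assume it for $k$. For suitable $c_0$ and $B_0$, we then have (3.4), $Z_1/\beta\le\nu/4$ and $L\Delta_k\le\nu/4$.

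Since $\beta[g^k]_+\le\lambda^k$, Assumption 3.2 provides a point $\tilde x$ for $x^k$. If $\lambda_i^k>0$, then $g_i^k>-z_i^k/\beta\ge-\nu/4$. Therefore
$$\langle J_k^T\lambda^k,x^{k+1}-\tilde x\rangle\ge\langle\lambda^k,g^k+\nu\mathbf 1\rangle-L\Delta_k\|\lambda^k\|\ge\frac\nu2\|\lambda^k\|.$$
Using (3.3) with $p=\tilde x$ and $\|x^{k+1}-\tilde x\|\le2$, we obtain
$$q_k\ge\frac\nu4\|\lambda^k\|-2L.\tag{3.6}$$
From $\|\tilde\lambda^k\|\le\|\lambda^k+\beta(g^{k+1}-g^k)\|$ we get
$$\|\tilde\lambda^k\|^2\le\|\lambda^k\|^2+2\beta\langle J_k^T\lambda^k,x^{k+1}-x^k\rangle+\beta(L\|\lambda^k\|+\beta L^2)\Delta_k^2.\tag{3.7}$$
By (3.3) with $p=x^k$, the inner product is at most $\alpha(2Lq_k-q_k^2)$. With (3.4), this yields
$$\|\tilde\lambda^k\|^2\le\|\lambda^k\|^2-\alpha\beta(q_k^2-4Lq_k).$$
Put $t=\alpha\beta\nu^2/256$. In the present case $\rho/\beta\le t$. Since $\lambda^{k+1}\le\tilde\lambda^k+\rho[w^k]_+\le(1+t)\tilde\lambda^k$, we have $\|\lambda^{k+1}\|^2\le(1+3t)\|\tilde\lambda^k\|^2$.

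- If $\|\lambda^k\|\ge Z_1/2$, then (3.6) gives $q_k\ge\frac3{16}\nu\|\lambda^k\|\ge6L$. So $q_k^2-4Lq_k\ge q_k^2/3$, and $\|\tilde\lambda^k\|^2\le(1-3t)\|\lambda^k\|^2$.
- If $\|\lambda^k\|<Z_1/2$, then $\|\tilde\lambda^k\|^2\le Z_1^2/4+4L^2\le Z_1^2/2$.

Either way $\|\tilde\lambda^k\|,\|\lambda^{k+1}\|\le Z_1$, and $\|z^{k+1}\|\le Z_1$ by (2.2). This completes the induction. It also gives $\|[g^k]_+\|\le Z_1/\beta\le2Z_1/(\beta+\sqrt\tau)$.

**Case 2: $\sqrt\tau>\nu\beta/16$.** Here $\sqrt\tau\ge\nu(\beta+\sqrt\tau)/17\ge\nu B_0/17$. Set
$$\mu=\alpha\sqrt\tau=\frac\rho{\sqrt\tau}\le\sqrt{c_0},\qquad C_1=\frac{27L^3}\nu,\qquad A=\frac{896L}{\nu^2},\qquad M=C_1A,\qquad Z_2=\frac{32M^2}\nu+1.$$
We compare the iterates with the shrunken set $\mathcal X'=\{x\in X:g(x)\le-M\tau^{-1/2}\mathbf 1\}$. Define
$$d_k=\sqrt\tau\,\mathbf d(x^k,\mathcal X'),\qquad\gamma_k=\sqrt\tau\,\|[g^k]_+\|,\qquad Q_k=\sqrt\tau\,\langle z^k,[g^k]_+\rangle,$$
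$$U_k=d_k^2+\|z^k\|^2-\frac A{Z_2}Q_k.$$
For $B_0$ large, Lemma 3.1 gives
$$d_k\le\frac2\nu(M+\gamma_k)\qquad\text{whenever }\gamma_k\le2LZ_2.\tag{3.8}$$
Since $\gamma_0\le1$, the set $\mathcal X'$ is nonempty and $U_0\le Z_2^2$. Also $\gamma_k\le Ld_k$ and $LA\le Z_2$, so
$$\tfrac12(d_k^2+\|z^k\|^2)\le U_k\le d_k^2+\|z^k\|^2.$$

We show by induction that $U_k\le Z_2^2$. Assuming this for $k$, we have
$$d_k,\|z^k\|\le\sqrt2Z_2,\qquad\gamma_k\le\sqrt2LZ_2,\qquad\|\lambda^k\|\le\frac{25LZ_2}\nu,\qquad L\Delta_k\le\alpha C_1Z_2.\tag{3.9}$$
In particular (3.4) holds for $c_0$ small. Apply (3.5) with $p$ a nearest point of $\mathcal X'$ to $x^k$, and multiply by $2\rho$:
$$\begin{aligned}
&d_{k+1}^2+\|z^{k+1}\|^2-d_k^2-\|z^k\|^2\\
&\qquad\le\mu\Big[4Ld_k+4L\sqrt\tau\Delta_k-2M\|\lambda^k\|+\frac{L\|\lambda^k\|d_k^2}{\sqrt\tau}-\frac{\beta\sqrt\tau}2\|w^k\|^2\Big].
\end{aligned}$$
By (2.2), $\|\lambda^k\|\ge\|z^k\|-\beta\|w^k\|-\beta L\Delta_k$. Moreover,
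$$2M\beta\|w^k\|-\frac{\beta\sqrt\tau}2\|w^k\|^2\le\frac{2M^2\beta}{\sqrt\tau}\le Z_2-1.$$
On components with $g_i^{k+1}>0$ we have $z_i^{k+1}=z_i^k+\rho g_i^{k+1}$. Together with $\sqrt\tau\|g^{k+1}-g^k\|\le\mu C_1Z_2$, this gives
$$Q_{k+1}-Q_k\ge\mu\gamma_{k+1}^2-\mu C_1Z_2\|z^k\|,\qquad\gamma_{k+1}^2\ge\tfrac12\gamma_k^2-(\mu C_1Z_2)^2.$$
Collecting these estimates,
$$U_{k+1}-U_k\le\mu\Big[6LZ_2+Z_2-1+\varepsilon'-M\|z^k\|-\frac{A\gamma_k^2}{2Z_2}\Big],$$
where
$$\varepsilon'=4\mu C_1Z_2+2\alpha\beta MC_1Z_2+\frac{50L^2Z_2^3}{\nu\sqrt\tau}+A\mu^2C_1^2Z_2.$$
Choose $c_0$ and $B_0$ so that $\varepsilon'\le1$. Since $M\ge A$,
$$U_{k+1}-U_k\le\mu\Big[7LZ_2-A\|z^k\|-\frac{A\gamma_k^2}{2Z_2}\Big].\tag{3.10}$$
If $U_k\le Z_2^2/2$, then $U_{k+1}\le Z_2^2$ because $Z_2\ge14L$. Otherwise $\|z^k\|\ge Z_2/2$ or $d_k\ge Z_2/2$. In the latter event, (3.8) gives $\gamma_k\ge\nu Z_2/4-M\ge\nu Z_2/8$. In both events the bracket in (3.10) is at most $7LZ_2-A\nu^2Z_2/128=0$. This completes the induction.

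The theorem now follows from Case 1 and (3.9), with $Z=\max\{2Z_1,25LZ_2/\nu\}$. $\square$

From now on we take $c_0$ and $B_0$ such that $\alpha(2LZ+8\beta L^2)\le1$ and $Z/B_0\le\nu^2/(2L)$.

### 3.3 Bounds on the KKT measures

In this subsection the hypotheses of Theorem 3.1 hold and $\alpha K\ge1$. Let
$$e^k=v^k-\nabla\Gamma(x^k),\qquad\mathcal E=\frac1{\alpha K}+\frac1K\sum_{k=0}^{K-1}\|e^k\|^2.$$
The first lemma is the usual AL descent argument, as in [8]. We use it only for $\tau\le\beta$.

**Lemma 3.3.** *It holds that $\frac1K\sum_{k<K}q_k^2\le C(\mathcal E+\tau/\beta^2)$.*

*Proof.* Inequality (3.7) holds for all parameter values. Together with smoothness of $\Gamma$, convexity of $\Lambda$ and (3.3) with $p=x^k$, it gives
$$\mathcal L_\beta(x^{k+1},z^k)-\mathcal L_\beta(x^k,z^k)\le-\frac{\Delta_k^2}\alpha+\|e^k\|\Delta_k+\frac{L+LZ+\beta L^2}2\Delta_k^2\le-\frac\alpha2q_k^2+\alpha\|e^k\|^2.$$
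The function $\mathcal L_\beta(x^{k+1},\cdot)$ is concave with gradient $w^k$ at $z^k$, and $\|w^k\|\le2Z/\beta$. So the dual step increases it by at most $\rho\|w^k\|^2\le4Z^2\alpha\tau/\beta^2$. Finally, $\mathcal L_\beta(x^0,z^0)-\mathcal L_\beta(x^K,z^K)\le L+Z^2$. Summation completes the proof. $\square$

For large $\tau$, we bound the distance of the iterates from their running average. Let $\theta\ge1$ with $\omega:=\theta\alpha\le1/2$. Constants $C$ do not depend on $\theta$. For a sequence $a$, define
$$\mathcal A_0[a]=a_0,\qquad\mathcal A_k[a]=(1-\omega)\mathcal A_{k-1}[a]+\omega a_k=\sum_{j=0}^k\pi_{kj}a_j.$$
Here $\pi_{k0}=(1-\omega)^k$ and $\pi_{kj}=\omega(1-\omega)^{k-j}$ for $j\ge1$. For $k\ge1$, summation by parts gives
$$\sum_{j=1}^k\pi_{kj}(a_j-a_{j-1})=\omega(a_k-\mathcal A_{k-1}[a])=\frac\omega{1-\omega}(a_k-\mathcal A_k[a]).\tag{3.11}$$
Set $u^k=\mathcal A_k[x]\in X$ and
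$$R_k=\|x^k-u^k\|^2,\qquad V_k=\sum_{j=0}^k\pi_{kj}\|x^j-u^k\|^2,\qquad m_k=\|x^{k+1}-u^k\|^2.$$
Then $R_0=V_0=0$, $R_{k+1}=(1-\omega)^2m_k$ and $V_{k+1}=(1-\omega)(V_k+\omega m_k)$. Consequently,
$$\sum_{k\le K}R_k\le(1-\omega)\sum_{k<K}m_k,\qquad\sum_{k\le K}V_k\le\sum_{k<K}m_k.\tag{3.12}$$
Expansion at $u^k$ and convexity of $\Lambda$ give
$$\Phi(u^k)\le\mathcal A_k[\Phi(x)]+\frac L2V_k,\qquad\|g(u^k)-\mathcal A_k[g(x)]\|\le\frac L2V_k.\tag{3.13}$$
Let $\ell=L(1+Z)/2$. Lemma 3.2 and smoothness of $\Gamma$ give, for all $p\in X$,
$$\begin{aligned}
\frac{\|x^{k+1}-p\|^2-\|x^k-p\|^2}{2\alpha}+\zeta_k\le{}&\Phi(p)-\Phi(x^{k+1})+Z\|[g(p)]_+\|\\
&+\ell\|x^k-p\|^2+\|e^k\|\,\|x^{k+1}-p\|.
\end{aligned}\tag{3.14}$$

The next lemma is where a large dual step helps.

**Lemma 3.4.** *It holds that*
$$\|[g(u^k)]_+\|\le C\theta\delta+\frac L2V_k,\qquad\sum_{j=1}^k\pi_{kj}\zeta_{j-1}\ge-C\theta\delta,\qquad\frac1K\sum_{k<K}\zeta_k\ge-C\delta.$$

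*Proof.* We have $g^j\le(z^j-z^{j-1})/\rho$ for $j\ge1$, and $\omega/\rho=\theta/\tau$. Since the multipliers are nonnegative, (3.11) gives $\mathcal A_k[g(x)]\le[g^0]_++(\theta/\tau)z^k$. Theorem 3.1 also gives $\|[\mathcal A_k[g(x)]]_+\|\le Z/\beta$. The first claim follows from (3.2), (3.13) and $\min\{1/\beta,1/\tau\}\le2\delta$.

Next, $\zeta_k\ge\langle z^k,w^k\rangle\ge-Z^2/\beta$, so both remaining quantities are at least $-Z^2/\beta$. By (3.11), the weighted sum is also at least $-\theta Z^2/(2\tau)$. By telescoping, the plain average is at least $-Z^2/(2\rho K)\ge-Z^2/(2\tau)$. $\square$

**Lemma 3.5.** *There is $\theta_0=\theta_0(L,\nu)\ge4(2\ell+1)$ such that, for $\theta_0\le\theta\le1/(2\alpha)$,*
$$\frac1K\sum_{k<K}m_k\le C\Big(\kappa^2+\frac{\mathcal E}{\theta^2}\Big).$$

*Proof.* Suppose first that $\tau\le\beta$. We have $x^{k+1}-u^k=\sum_{j\le k}(1-\omega)^{k-j}(x^{j+1}-x^j)$. Young's convolution inequality gives $\sum_{k<K}m_k\le\theta^{-2}\sum_{k<K}q_k^2$. Now apply Lemma 3.3 and (2.4).

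Suppose next that $\tau>\beta$. Take $p=u^k$ in (3.14). By (3.13) and Lemma 3.4,
$$\frac{m_k-R_k}{2\alpha}+\zeta_k\le\mathcal A_k[\Phi(x)]-\Phi(x^{k+1})+C(V_k+R_k)+C\theta\delta+\frac\theta8m_k+\frac2\theta\|e^k\|^2.$$
The first difference on the right equals $(\mathcal A_k[\Phi(x)]-\mathcal A_{k+1}[\Phi(x)])/\omega$, so its sum is at most $L/\omega$. Summing over $k<K$ and using (3.12) and Lemma 3.4,
$$\Big(\frac\theta2-\frac\theta8-C\Big)\sum_{k<K}m_k\le\frac L{\theta\alpha}+C\theta\delta K+\frac2\theta\sum_{k<K}\|e^k\|^2.$$
For $\theta_0$ large, the coefficient on the left is at least $\theta/4$. We conclude with $\delta\le2\kappa^2$. $\square$

**Theorem 3.2 (Accuracy).** *Under Assumptions 3.1–3.2 and (3.1)–(3.2), let $\|v^k\|\le L$ for all $k$ and $\alpha K\ge1$. Then*
$$\frac1K\sum_{k=1}^K\mathcal K(x^k)^2\le C(\mathcal E+\kappa^2),\qquad\frac1K\sum_{k=1}^K\mathcal S(x^k)^2\le C(\mathcal E+\delta).$$

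*Proof.* Take $\theta=\theta_0$, which is now a constant, and $c_0\le1/(2\theta_0)$. Fix $k\ge1$ and put
$$\varepsilon_k^2=R_k+V_k+\delta+(1-\omega)^k+\sum_{j=1}^k\pi_{kj}\|e^{j-1}\|^2.$$
We first prove that
$$\mathcal S(x^k)+\mathcal K(x^k)\le C\varepsilon_k.\tag{3.15}$$
The left side is always at most $C$, as one sees from Theorem 3.1, Lemma 3.1 and the multiplier $\lambda=0$. We may therefore assume that $\varepsilon_k$ is below a small constant. Lemmas 3.4 and 3.1 then give $u'\in\mathcal X$ with $\|u'-u^k\|\le\min\{1,C\varepsilon_k^2\}$.

Let $\hat x$ minimize $\Phi+\theta\|\cdot-u^k\|^2$ over $\mathcal X$, and let $D=\|\hat x-u^k\|$. Comparison with $u'$ gives
$$\Phi(\hat x)-\Phi(u^k)\le-\theta D^2+C\varepsilon_k^2.\tag{3.16}$$
Put $a_j=\|x^j-\hat x\|^2$. Then $\mathcal A_k[a]=D^2+V_k$ and $a_k\ge D^2-2D\sqrt{R_k}$. Apply (3.14) at index $j-1$ with $p=\hat x$, multiply by $\pi_{kj}$, and sum over $j=1,\dots,k$.

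By (3.11) and Lemma 3.4, the left side is at least $-\theta(2D\sqrt{R_k}+V_k)-C\delta$. On the right side, (3.13) gives
$$\sum_{j=1}^k\pi_{kj}\big(\Phi(\hat x)-\Phi(x^j)\big)\le\Phi(\hat x)-\Phi(u^k)+\frac L2V_k+L(1-\omega)^k.$$
The other terms satisfy
$$\sum_{j=1}^k\pi_{kj}a_{j-1}\le\mathcal A_{k-1}[a]\le2(D^2+V_k),\qquad\sum_{j=1}^k\pi_{kj}\|e^{j-1}\|\sqrt{a_j}\le\varepsilon_k^2+D^2+V_k.$$
With (3.16), these bounds yield
$$\theta D^2\le2\theta D\sqrt{R_k}+(2\ell+1)D^2+C\varepsilon_k^2.$$
Since $\theta\ge4(2\ell+1)$, we get $D\le C\varepsilon_k$. Hence also $\|x^k-\hat x\|\le C\varepsilon_k$.

MFCQ holds at $\hat x$. By the KKT theorem [14], there is $\hat\lambda\ge0$ with $\hat\lambda\odot g(\hat x)=0$ and
$$2\theta(u^k-\hat x)\in\nabla\Gamma(\hat x)+J_g(\hat x)^T\hat\lambda+\partial\Lambda(\hat x)+\mathcal N_X(\hat x).$$
This proves (3.15) for $\mathcal S$. Pairing the inclusion with $\hat x-\tilde x$, where $\tilde x$ is given by Assumption 3.2, shows that $\nu\|\hat\lambda\|\le2L+2\theta D\le C$. With the multiplier $\hat\lambda$, the expression defining $\mathcal K$ is therefore $C$-Lipschitz in $x$. By (2.5), it is at most $2\theta D$ at $\hat x$. This proves (3.15) for $\mathcal K$.

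By (3.12), Lemma 3.5 and (2.4), the average of $\varepsilon_k^2$ over $k=1,\dots,K$ is at most $C(\mathcal E+\delta)$. This proves the bound for $\mathcal S$. It also proves the bound for $\mathcal K$ when $\tau\ge\beta$.

For $\tau<\beta$, evaluate $\mathcal K(x^{k+1})$ with the multiplier $\lambda^k$. By (3.3) and (2.5), the stationarity term is at most $Cq_k+\|e^k\|$. The feasibility term is at most $Z/\beta$. If $\lambda_i^k>0$, then $|g_i^k|\le Z/\beta$, so the complementarity term is at most $Z^2/\beta+ZL\Delta_k$. Lemma 3.3 and (2.4) finish the proof. $\square$

### 3.4 Iteration and sample complexities

We now return to the estimator (2.3).

**Assumption 3.3.** *The maps $\nabla f$ (everywhere) and $\nabla h$ (on $X$) are bounded by $L$ and are $L$-Lipschitz. The samples $\nabla F(y;\xi)$, $H(x;\phi)$ and $\nabla H(x;\phi)$ are unbiased for $\nabla f(y)$, $h(x)$ and $\nabla h(x)$, with mean squared errors at most $L^2$.*

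**Theorem 3.3.** *There is $\theta_1=\theta_1(L,\nu)$ with the following property. Under Assumptions 3.1–3.3 and (3.1)–(3.2), with $\eta=\theta_1\alpha$ and $\alpha K\ge1$, the output of Algorithm 2.1 satisfies*
$$\mathbb E[\mathcal K(x^R)^2]\le C\Big(\frac1{\alpha K}+\frac\alpha P+\kappa^2\Big),\qquad\mathbb E[\mathcal S(x^R)^2]\le C\Big(\frac1{\alpha K}+\frac\alpha P+\delta\Big).$$

*Proof.* Since $\|v^k\|\le L$, all preceding results hold on every sample path. Let $\eta=\omega=\theta\alpha$ with $\theta_0\le\theta\le1/(2\alpha)$. Put $u^{-1}=x^0$ and $m_{-1}=0$. Any $L$-Lipschitz map $T$ on $X$ satisfies
$$\|(1-\eta)T(u^{k-1})+\eta T(x^k)-T(u^k)\|\le2\eta L\sqrt{m_{k-1}}.\tag{3.17}$$
Let $a_k=\mathbb E\|y^{k+1}-h(u^k)\|^2$ and $b_k=\mathbb E\|v^k-\nabla\Gamma(u^k)\|^2$. Then $a_{-1},b_{-1}\le L^2$. Conditional unbiasedness, convexity of $\|\cdot\|^2$ and (3.17) with $T=h$ give
$$a_k\le(1-\eta)a_{k-1}+4\eta L^2\,\mathbb E[m_{k-1}]+\frac{\eta^2L^2}P.$$

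Given the past and $y^{k+1}$, the product in (2.3) has mean $\nabla h(x^k)^T\nabla f(y^{k+1})$. Its deviation from this mean is
$$(\overline{\nabla H}_k-\nabla h)^T\overline{\nabla F}_k+\nabla h^T(\overline{\nabla F}_k-\nabla f),$$
which has second moment at most $C/P$ by independence. The mean differs from $\nabla\Gamma(x^k)$ by at most $L^2(\|y^{k+1}-h(u^k)\|+L\sqrt{m_{k-1}})$. The projection $\Pi$ does not increase the distance to $\nabla\Gamma(u^k)$. Thus (3.17) with $T=\nabla\Gamma$ gives
$$b_k\le(1-\eta)b_{k-1}+C\eta\left(\mathbb E[m_{k-1}]+a_k\right)+\frac{C\eta^2}P.$$

Sum the two recursions and use $\mathbb E\|e^k\|^2\le2b_k+2L^2\mathbb E[m_{k-1}]$. With Lemma 3.5, this yields
$$\mathbb E[\mathcal E]\le C\Big(\frac1{\alpha K}+\frac\eta P+\frac1K\sum_{k<K}\mathbb E[m_k]\Big)\le C\Big(\frac1{\alpha K}+\frac{\theta\alpha}P+\kappa^2\Big)+\frac C{\theta^2}\mathbb E[\mathcal E].$$
The random variable $\mathcal E$ is bounded. Choose $\theta=\theta_1\ge\theta_0$ with $C/\theta_1^2\le1/2$, and take $c_0\le1/(2\theta_1)$. The last term is then absorbed on the left, and Theorem 3.2 gives the result. $\square$

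**Corollary 3.4 (Iteration and sample complexities).** *Under Assumptions 3.1–3.3, let $x^0$ be feasible, $z^0=0$, $\eta=\theta_1\alpha$ and $\rho=\beta$. For all sufficiently large $K$ the following hold.*

*(i) Fix any $\beta\ge1$ and take $P=1$, $\alpha=K^{-1/2}$. Then $\mathbb E[\mathcal K(x^R)^2+\mathcal S(x^R)^2]\le CK^{-1/2}$. Every iterate satisfies $\|[g(x^k)]_+\|\le ZK^{-1/4}$.*

*(ii) Take $\alpha=K^{-1/3}$, $\beta=c_0/\alpha$ and $P=\lceil K^{1/3}\rceil$. Then $\mathbb E[\mathcal K(x^R)^2+\mathcal S(x^R)^2]\le CK^{-2/3}$.*

*In both cases, $\mathcal O(\epsilon^{-4})$ samples give $\mathbb E[\mathcal K(x^R)+\mathcal S(x^R)]\le\epsilon$. In (ii), $\mathcal O(\epsilon^{-3})$ iterations suffice.*

*Proof.* In (i), $\tau\ge K^{1/2}$. In (ii), $\tau=c_0K^{2/3}$. So (3.1) holds for large $K$. Apply Theorems 3.1 and 3.3 with $\kappa^2\le2\delta\le2/\tau$. The method uses $3KP+1$ samples. $\square$

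**Remark 3.1.** Part (i) has no problem-dependent threshold on the penalty. For $\tau>\beta$, the multiplier that certifies $\mathcal K$ in our proof is $\hat\lambda$. We do not claim that $z^k$ converges.

## 4 Matching lower bounds

The floors in Theorem 3.2 already occur for quadratic programs with exact gradients.

**Theorem 4.1.** *Let $\beta\ge1$, $0<\rho\le\beta$ and $\alpha\beta\le1$. There is a problem in $\mathbb R^5$ with a quadratic objective, four linear constraints and $\Lambda=0$, together with an initial pair, satisfying Assumptions 3.1–3.2 and (3.2) with $L=5$ and $\nu=1/2$, such that (2.1) with $v^k=\nabla\Gamma(x^k)$ gives*
$$\mathcal K(x^k)\ge\frac\kappa{32},\qquad\mathcal S(x^k)\ge\frac{\sqrt\delta}{16}\qquad\forall k\ge0.$$

*Proof.* Let $\sigma=\sqrt\delta$. Define $\varphi\in(0,\pi/3]$ by $2\sin(\varphi/2)=\sigma\sqrt{\alpha\rho}$, and set
$$\chi=e^{i\varphi},\qquad c=\frac{\sin\varphi}\alpha=\sigma\sqrt\tau\cos\frac\varphi2.$$
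Then $\sigma\sqrt\tau/2\le c\le1$. Direct calculation gives
$$\frac{\chi-1}\alpha=ic-\frac{\rho\sigma^2}2,\qquad\frac{2\rho\sigma^2\chi}{\chi-1}=\rho\sigma^2-2ic.\tag{4.1}$$

*The problem.* Write $x=(a,b,t)\in\mathbb C\times\mathbb C\times\mathbb R$, and let $X=\{|a|\le1,\ |b|\le1,\ |t|\le2\}$. Define
$$\Gamma(x)=t+\frac{\rho\sigma^2}4|a|^2-\sigma^2\Big(\beta+\frac\rho4\Big)|b|^2+c\operatorname{Re}(\bar ab),$$
$$g_j(x)=\sigma\operatorname{Re}(i^{-j}b)-t,\qquad j=1,\dots,4.$$
Since $\rho\sigma^2\le\beta\sigma^2\le1$, the derivative bounds of Assumption 3.1 hold with $L=5$, and $\Gamma\ge-17/4$ on $X$. Replacing $t$ by $\min\{t+1,2\}$ verifies Assumption 3.2 with $\nu=1/2$.

*The orbit.* We claim that the following sequence solves (2.1):
$$b^k=\frac\sigma{16}\chi^k,\qquad a^k=ib^k,\qquad t^k=0,\qquad z_j^k=\frac14+\operatorname{Re}(i^{-j}s^k),\qquad s^k:=\frac{\rho\sigma\chi}{\chi-1}b^k.$$
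We have $|s^k|=\sqrt\tau|b^k|\le1/16$ and $\beta\sigma|b^k|\le1/16$. So all components of $z^k$, $z^k+\beta g^k$ and $z^k+\beta g^{k+1}$ are positive. The dual update therefore reads $s^{k+1}=s^k+\rho\sigma b^{k+1}$, which holds.

Next, $\sum_j\lambda_j^k=1$, so $t$ does not move. The $b$-component of $J_k^T\lambda^k$ is $2\sigma(s^k+\beta\sigma b^k)$. The remaining primal equations are
$$\frac{a^{k+1}-a^k}\alpha=-\frac{\rho\sigma^2}2a^k-cb^k,\qquad\frac{b^{k+1}-b^k}\alpha=\frac{\rho\sigma^2}2b^k-ca^k-2\sigma s^k.$$
Both follow from (4.1). The orbit lies in the interior of $X$, so the claim holds. Moreover, $\|[g^k]_+\|=\sigma|b^k|=\delta/16$, $\|z^0\|\le1$ and $\Gamma(x^0)\le0$. Thus (3.2) and the last condition of Assumption 3.1 are satisfied.

*The measure $\mathcal K$.* The constraints do not involve $a$. For every multiplier, the $a$-component of the proximal residual is $\nabla_a\Gamma(x^k)=(c+i\rho\sigma^2/2)b^k$. Hence
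$$\mathcal K(x^k)\ge(c+\sigma)|b^k|\ge\frac{\sigma^2(1+\sqrt\tau)}{32}=\frac\kappa{32}.$$

*The measure $\mathcal S$.* Suppose that some admissible pair $(\hat x,\lambda)$ in Definition 2.1 has value below $\sigma/16$. Then $\hat x$ is interior to $X$, $\hat b\ne0$, and $|\hat a|,|\hat b|\le\sigma/8$. The $t$-component of the residual forces $\sum_j\lambda_j\ge15/16$.

By feasibility and complementarity, every $j$ with $\lambda_j>0$ maximizes $\operatorname{Re}(i^{-j}\hat b)$. This maximum is at least $|\hat b|/\sqrt2$. The $b$-component of $J_g^T\lambda$ therefore has modulus at least $15\sigma/(16\sqrt2)>10\sigma/16$. On the other hand,
$$|\nabla_b\Gamma(\hat x)|\le\tfrac52|\hat b|+|\hat a|\le\frac{7\sigma}{16}.$$
So the residual is at least $3\sigma/16$, a contradiction. $\square$

Fix $L\ge5$ and $\nu\le1/2$. Let $W_{\mathcal K}$ be the supremum of $(\frac1K\sum_{k=1}^K\mathcal K(x^k)^2)^{1/2}$ for the iteration (2.1) with exact gradients. The supremum is over all problems satisfying Assumptions 3.1–3.2 and all initial pairs satisfying (3.2). Define $W_{\mathcal S}$ in the same way.

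**Theorem 4.2 (Worst-case accuracy).** *For all parameters satisfying (3.1) and $\alpha K\ge1$,*
$$W_{\mathcal K}\asymp\frac1{\sqrt{\alpha K}}+\frac{1+\sqrt\tau}{\beta+\tau},\qquad W_{\mathcal S}\asymp\frac1{\sqrt{\alpha K}}+\frac1{\sqrt{\beta+\tau}}.$$
*The same holds when the root mean square is replaced by the minimum over $k=1,\dots,K$.*

*Proof.* The upper bounds are Theorem 3.2. The second term of each lower bound is given by Theorem 4.1.

For the first term, let $s=(\alpha K)^{-1/2}\le1$. Take $X=[0,2/s]$, $\Gamma(x)=-sx$, $\Lambda=0$, $g\equiv-1$ and $x^0=z^0=0$. Then $x^k=k\alpha s\le1/s$ for $k\le K$. These points are at distance at least $1/s\ge s$ from the right endpoint, so both measures equal $s$. $\square$

**Corollary 4.3.** *Fix $r\le1$ and let $\alpha=c_0/\beta$ and $\rho=\beta^r$. As $\epsilon\to0$, the least $K$ for which some admissible $\beta$ gives $W_{\mathcal K}\le\epsilon$ is*
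$$\Theta\left(\epsilon^{-2-2/(1+\min\{|r|,1\})}\right).$$
*For $W_{\mathcal S}\le\epsilon$, it is $\Theta\left(\epsilon^{-2-2/(1+[r]_+)}\right)$.*

*Proof.* If $\alpha K<1$, the last example with $s=1$ shows that both worst-case errors are at least one. Otherwise Theorem 4.2 applies. Since $\tau\asymp\beta^{1+r}$,
$$\kappa\asymp\beta^{-(1+\min\{|r|,1\})/2},\qquad\sqrt\delta\asymp\beta^{-(1+[r]_+)/2}.$$
Up to constants, it is necessary and sufficient that the relevant floor be at most $\epsilon$ and that $K\ge\beta/\epsilon^2$. Taking the smallest such $\beta$ gives the stated orders. $\square$

**Remark 4.1.** These lower bounds concern the iteration (2.1), and they do not apply to all algorithms. The example of Theorem 4.1 depends on $(\alpha,\beta,\rho)$ and starts from a nonzero multiplier. Our upper bounds cover $z^0=0$, but we have not proved that they are sharp under that restriction.

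## 5 Conclusion

For inequality constraints satisfying a uniform MFCQ, and from a nearly feasible point, the STEP iteration keeps its multipliers bounded for every dual step up to the classical one, within the parameter range (3.1). With exact gradients, its worst-case accuracy is governed by the ratio $\tau=\rho/\alpha$, and the KKT residual is worst when $\tau\asymp\beta$. A large ratio can take the place of a large penalty. With an averaged and truncated estimator, this gives $\mathcal O(\epsilon^{-4})$ samples for nested objectives at any fixed penalty $\beta\ge1$. The proof of Theorem 3.1 uses strictly feasible comparison points and exact constraint values, so equality constraints and sampled constraints would need further arguments.

## References

[1] A. Alacaoglu and S. J. Wright. Complexity of single loop algorithms for nonlinear programming with stochastic objective and constraints. In *AISTATS*, 2024.

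[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

[3] J. Bolte, S. Sabach, and M. Teboulle. Nonconvex Lagrangian-based optimization: Monitoring schemes and global convergence. *Math. Oper. Res.*, 43(4):1210–1232, 2018.

[4] D. Boob, Q. Deng, and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*, 197:215–279, 2023.

[5] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29(1):207–239, 2019.

[6] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 30(1):960–979, 2020.

[7] R. Huang, J. Zhang, and A. Alacaoglu. Stochastic smoothed primal-dual algorithms for nonconvex optimization with linear inequality constraints. In *ICML*, 2025.

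[8] L. Jin and X. Wang. Stochastic nested primal-dual method for nonconvex constrained composition optimization. *Math. Comp.*, 94, 2025.

[9] W. Kong, J. G. Melo, and R. D. C. Monteiro. Iteration complexity of a proximal augmented Lagrangian method for solving nonconvex composite optimization problems with nonlinear convex constraints. *Math. Oper. Res.*, 48(2), 2023.

[10] L. Li, K. Deng, J. Hu, and C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. *arXiv:2611.40934*, 2026.

[11] T. Lin, C. Jin, and M. I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In *ICML*, 2020.

[12] B. Liu, K. Deng, Z. Wang, and Z. Wen. A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates. *arXiv:2608.19847*, 2026.

[13] Z. Lu, S. Mei, and Y. Xiao. Variance-reduced first-order methods for deterministically constrained stochastic nonconvex optimization with strong convergence guarantees. *arXiv:2409.09906*, 2024.

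[14] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[15] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In *NeurIPS*, 2019.

[16] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 161:419–449, 2017.

[17] Y. Xu. First-order methods for constrained convex programming based on linearized augmented Lagrangian function. *INFORMS J. Optim.*, 3(1):89–117, 2021.

[18] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. In *NeurIPS*, 2017.

[19] Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. In *ICML*, 2024.

[20] J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30(3):2272–2302, 2020.
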